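# Audited Integral Online Conformal Prediction: Multi-Step Coverage under White Sensor Noise with an Unknown Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal prediction can supply a safety-critical controller with a bound on its model error over the next planning horizon. The staggered integral method of Cherenson and Panagou does so given the exact state and a known Lipschitz constant of that error. We remove both requirements for systems of order $r$ whose position is measured in Gaussian white noise of known intensity, provided the feedback loop is fed a dithered copy of the measurement. For every bounded Lipschitz error, with neither constant known, our algorithm attains long-run multi-step coverage almost surely. We compare it with an oracle that sees the true labels and runs at a slightly stricter level. With high probability, the margin exceeds the oracle's by at most $O((\Lambda^{2r+1}\log\Lambda)^{1/(2r+3)})$ plus a step-size term, where $\Lambda$ is the normalized Lipschitz constant. Such adaptation is impossible for a single confidence band. We also determine two time scales. For a fixed error bound and step size, coverage sets in after $\Lambda^{4r+3}$ horizons up to logarithmic factors, and no equally tight method has a smaller exponent. Even if $\Lambda$ is known, the order of the excess margin cannot be improved within $\exp(\Lambda^{1/(2r+3)-\zeta})$ horizons for any fixed $\zeta>0$, and the exponent $1/(2r+3)$ is sharp.

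## I. Introduction

A predictive controller that learns its dynamics online must know how wrong its model can be over the coming horizon. Online conformal prediction (OCP) calibrates such bounds on arbitrary data streams [1], [2] and has been applied to safe motion planning [3]. Cherenson and Panagou [4] pointed out that in continuous time the label needed by OCP is a state derivative, which is not measured. Their Staggered Integral OCP (SI-OCP) calibrates an integral of the residual and converts it into a pointwise bound. It requires the exact state and a known Lipschitz constant of the residual, and they leave the relaxation of both requirements open.

The first difficulty is that sensor noise makes the **labels unrecoverable**. An exact continuous record can in principle be differentiated. In a noisy record, a large but brief residual leaves almost no trace. Work on imperfect supervision treats noisy labels [5], [6], corrupted coverage feedback [7], and labels bought by queries [8]. For hidden states, [9] covers the particles of a model-based filter. These results do not bound the supremum of an unobserved derivative inside a feedback loop.

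The second difficulty is that **smoothness cannot be certified from one record**. A bound over a horizon is a confidence band, and valid bands cannot adapt their width to unknown smoothness [10], [11]. Known remedies restrict the function class [12], give up coverage at some points of the curve [13], or use a weaker norm [14]. The controller, however, needs a bound at every instant of its horizon.

In this paper, we show that the long-run guarantee of OCP overcomes both difficulties. Roughness that is invisible in each window becomes detectable if it affects a fixed fraction of the windows, and roughness that affects fewer windows fits in the error budget. Our method, **Audited SI-OCP**, splits the sensor into two channels with independent noise. One drives the loop and the conformal update. The other audits the fine scales of the residual.

Several tools come from elsewhere. The staggered threads and the use of integrals are from [4]. The split is Gaussian data fission [15], [16]. The audit is closest to the moment methods for $L_p$ norms and confidence sets [17], [14] and for average coverage of many intervals [18]. The lower bounds use the mixture method [19] and moment matching [17], [20]. The second time scale comes from the approximate degree of the OR function [21], [22]. A related problem with flipped bits, population recovery, has a different stretched-exponential complexity [23].

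Our contributions, in the model of Section II, are: 1) an algorithm with long-run multi-step coverage that knows neither the size nor the Lipschitz constant of the residual, together with a bound on its margin at every step (Theorem 1); 2) a proof that the exponent of its burn-in time is optimal (Theorem 2); and 3) a proof that the order of its excess margin is optimal up to a stretched-exponential time, whose exponent we determine (Theorems 3 and 4).

## II. Problem Formulation

### A. System Dynamics

Let $r\ge1$, $p(t)\in\mathbb R^n$, and $x=(p,\dot p,\dots,p^{(r-1)})$. Consider
$$p^{(r)}=f(x,u)+\Delta(t,x,u),\qquad \mathrm dY=p\,\mathrm dt+\sigma\,\mathrm dW,$$
where $\Delta$ is unknown, $W$ is a standard Brownian motion, and $\sigma>0$ is known. Only $Y$ is measured. The case $r=1$ is the system of [4] with a noisy sensor. The case $r=2$ describes a vehicle observed through its position.

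### B. Adaptation

An arbitrary observer and adaptation law produce a known, locally integrable prediction $\hat f(t)$ of $p^{(r)}(t)$. The residual
$$d(t)=p^{(r)}(t)-\hat f(t)$$
lumps together disturbance, learning error, and the effect of state estimation error.

We choose units in which the prediction horizon $T_p$ and $\sigma$ both equal $1$. A physical Lipschitz constant $L_d$ of $d$ then becomes $L=L_dT_p^{r+3/2}/\sigma$. Put
$$\rho=r+\tfrac12,\qquad \Lambda=2+L,\qquad N_\Lambda=\Big(\frac{\Lambda^2}{\log\Lambda}\Big)^{\frac1{2r+3}},\qquad \varepsilon_\Lambda=\frac{\Lambda}{N_\Lambda}=(\Lambda^{2r+1}\log\Lambda)^{\frac1{2r+3}}.$$
Here $\varepsilon_\Lambda$ is the classical sup-norm rate for estimating $d$ on one horizon, and $N_\Lambda$ is the number of cells that such an estimate resolves.

### C. Online Conformal Prediction

Margins $\bar d_k$ are issued at times $t_k=k/P$, $k\ge0$, where $P\in\mathbb N$. Window $k$ and its label are
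$$H_k=[t_k,t_k+1],\qquad D_k=\sup_{t\in H_k}\|d(t)\|.$$
The window is *missed* if $D_k>\bar d_k$. Indices that agree modulo $P$ form a *thread*. The windows of a thread do not overlap.

Fix an error rate $\alpha\in(0,1)$, a slack $\gamma\in(0,\alpha/7)$, and a step size $\eta>0$. Our benchmark is staggered OCP supplied with the true labels:
$$q^*_0=\dots=q^*_{P-1}=0,\qquad q^*_{k+P}=q^*_k+\eta\big(\mathbf 1(D_k>q^*_k)-(\alpha-7\gamma)\big).\tag{1}$$

### D. Safety-Critical Controller

The calibration module draws an independent Brownian motion $W'$ and forms $Y^\pm=Y\pm W'$. Then
$$\mathrm dY^\pm=p\,\mathrm dt+\sqrt2\,\mathrm dW^\pm,\qquad W^\pm=(W\pm W')/\sqrt2,$$
where $W^+$ and $W^-$ are independent standard Brownian motions. The controller, observer, and adaptation law receive the *public* channel $Y^+$ and the margins. The channel $Y^-$ stays *private*.

**Assumption 1.** There is a random element $\Xi$, independent of $(W,W')$, with the following property. For every sequence of margins, the loop has a solution for all $t\ge0$ with $d$ continuous. The restriction of $(p,\hat f)$ to $[0,t]$ is a measurable function of $\Xi$, $W^+|_{[0,t]}$, and the margins issued before $t$.

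The disturbance may therefore react adversarially to the state, the inputs, and the margins. It may not read the private noise.

### E. Problem Statement

**Problem 1.** Without knowing a bound on $d$ or its Lipschitz constant, issue margins close to $q_k^*$ such that
$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\Pr\big(\|d(t)\|\le\bar d_k\ \ \forall t\in H_k\big)\ge1-\alpha .$$

The coverage requirement is that of [4]. Below, $c$ and $C$ are positive constants that depend only on $r,n,\gamma$, unless stated otherwise.

## III. Safe Dynamics Adaptation with Audited SI-OCP

Fix a smooth probability density $\psi$ with compact support in $(0,1)$. For an interval $I$, let $\psi_I$ be its rescaling to a probability density on $I$, and define
$$d_I=\int\psi_I\,d\,\mathrm dt,\qquad \hat d_I^\pm=(-1)^r\!\int\psi_I^{(r)}\,\mathrm dY^\pm-\int\psi_I\hat f\,\mathrm dt .$$
Integration by parts gives
$$\hat d^\pm_I-d_I=(-1)^r\sqrt2\int\psi_I^{(r)}\,\mathrm dW^\pm.\tag{2}$$
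The coordinates of this error are independent centered Gaussians with standard deviation $\kappa|I|^{-\rho}$, where $\kappa=\sqrt2\|\psi^{(r)}\|_2$.

Let $\mathcal I_{k,l}$ be the partition of $H_k$ into $2^l$ equal cells. Set
$$g=\lceil\log_2(4n/\gamma)\rceil,\quad s_l=\kappa2^{\rho l},\quad \nu_l=2s_l\sqrt{l+g},\quad w_i=i(i+1),\quad A=2000.$$
We use $\sum_{i\ge1}1/w_i=1$ and
$$A^2\ge48\,w_i^3\,2^{-i/2}\quad\text{for all }i\ge1.\tag{3}$$
The right side of (3) is largest at $i=17$, where it is below $3.9\cdot10^6$.

The algorithm maintains a *stage* $j_k$, which is its current resolution. The score, threshold, and margin are
$$S_k=\max_{I\in\mathcal I_{k,j_k}}\|\hat d_I^+\|,\qquad q_{k+P}=q_k+\eta\big(\mathbf 1(S_k>q_k)-(\alpha-5\gamma)\big),\tag{4}$$
$$\bar d_k=q_k+(A+1)\sqrt n\,\nu_{j_k}.\tag{5}$$

The audit checks whether (5) leaves enough room for the finer scales. For a cell $I$ with dyadic parent $I'$, put $z_I=d_I-d_{I'}$ and $\hat z_I=\hat d^-_I-\hat d^-_{I'}$. At stage $j$ and depth $i\ge1$, define
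$$a=\frac{A\nu_j}{w_i},\quad m=1+\Big\lfloor\frac{2(j+g)}i\Big\rfloor,\quad R^2=a^2+16ms_{j+i}^2,\quad \varphi(z)=\Big(\frac{1-e^{-z^2/R^2}}{1-e^{-a^2/R^2}}\Big)^m .$$
Since $y/2\le1-e^{-y}$ on $[0,1]$ and $1-e^{-y}\le y$,
$$\mathbf 1(|z|\ge a)\le\varphi(z)\le(2z^2/a^2)^m.\tag{6}$$

For $I\in\mathcal I_{k,j+i}$, each coordinate of $\hat z_I-z_I$ is Gaussian with a known standard deviation $\tau\le2s_{j+i}$. With $R_\ell^2=R^2-2\ell\tau^2\ge R^2/2$, let
$$\hat\varphi(y)=(1-e^{-a^2/R^2})^{-m}\sum_{\ell=0}^m\binom m\ell(-1)^\ell\frac R{R_\ell}e^{-\ell y^2/R_\ell^2}.$$
For $X\sim\mathcal N(z,\tau^2)$, a Gaussian integral gives $\mathbb E[(R/R_\ell)e^{-\ell X^2/R_\ell^2}]=e^{-\ell z^2/R^2}$. Hence
$$\mathbb E\hat\varphi(X)=\varphi(z),\qquad|\hat\varphi|\le M:=\sqrt2\,(4R^2/a^2)^m.\tag{7}$$

Let $G_{k,i}$ be the sum of $\hat\varphi$ over all coordinates of all $\hat z_I$ with $I\in\mathcal I_{k,j+i}$. Let $\mu_{k,i}$ be the corresponding sum of $\varphi$ over the coordinates of the $z_I$. For $\delta\in(0,1/2)$, set
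$$V_{j,i}=n2^{j+i}M^2,\qquad b_{j,i}=\frac{w_iV_{j,i}}\gamma\log\frac{2Pw_iw_{j+1}}\delta .$$

**Algorithm 1 (Audited SI-OCP).** Start with $j=0$ and $q_0=\dots=q_{P-1}=0$. At each step $k\ge0$:

1. If $k\ge P$, compute $S_{k-P}$ and $q_k$ from (4).
2. If $k\ge P$ and $j_{k-P}=j$, audit window $k-P$. Sum $G_{\cdot,i}$ over the $N$ completed stage-$j$ windows of its thread. If the sum exceeds $2\gamma N/w_i+b_{j,i}$ for some $i\ge1$, raise an *alarm* and set $j\leftarrow j+1$.
3. Set $j_k=j$ and issue the margin (5).

**Remark 1.** An alarm at depth $i$ requires $N>M$, and $M$ grows at least exponentially in $i$. Only finitely many depths of the stored record need to be examined at any step.

**Theorem 1.** *Let Assumption 1 hold. There are random variables $Z_k\ge0$ with $\Pr(Z_k>z)\le e^{-z}$ and an event of probability at least $1-2\delta$ on which (a) and (b) hold simultaneously for all $K\ge1$, $L$, and $B$ such that $d$ is $L$-Lipschitz and $\|d\|\le B$ on $[0,t_K+1]$.*

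*(a) The number of missed windows $k<K$ is at most*
$$\alpha K+CP\Big[\frac{B+\varepsilon_\Lambda}\eta+\log K+\Lambda^{4r+3}(\log\Lambda)^{8r+18}\log\frac{2P}\delta\Big].$$

*(b) For every $k\le K$,*
$$\bar d_k\le q_k^*+C\varepsilon_\Lambda+\eta(1+Z_k).$$

*(c) Moreover, almost surely on the event that $d$ is bounded and Lipschitz on $[0,\infty)$,*
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbf 1(D_k>\bar d_k)\le\alpha .$$

If $d$ is almost surely bounded and Lipschitz, then (c) and Fatou's lemma give the coverage required in Problem 1.

*Proof.* **Step 1: The audit is accurate in closed loop.** Let $k_j$ be the first step of stage $j$. It is a stopping time for the filtration $\mathcal F_k$ generated by $\Xi$, the whole path $W^+$, and $W^-|_{[0,t_k]}$.

On $\{k_j<\infty\}$, consider the *frozen run* in which the stage stays at $j$ forever. Equations (4) and (5) use the private channel only through the stage. By Assumption 1 and induction on $k$, the entire frozen residual is therefore $\mathcal F_{k_j}$-measurable. The increments of $W^-$ after $t_{k_j}$ are independent of $\mathcal F_{k_j}$. The actual run agrees with the frozen run until stage $j$ ends.

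Condition on $\mathcal F_{k_j}$ and work in the frozen run. Group the terms of $G_{k,i}$ by parent cell and coordinate. This gives $n2^{j+i-1}$ independent terms in $[-2M,2M]$. By (7) and Hoeffding's lemma,
$$\mathbb E\,e^{\lambda(G_{k,i}-\mu_{k,i})}\le e^{\lambda^2V_{j,i}}\qquad(\lambda\in\mathbb R).$$
Different windows of a thread are independent. Apply Ville's maximal inequality for nonnegative supermartingales with $\lambda=\pm\gamma/(w_iV_{j,i})$, and sum over signs, threads, and depths. Outside an event $E_j$ of probability at most $\delta/w_{j+1}$,
$$\Big|\sum(G_{k,i}-\mu_{k,i})\Big|\le\gamma N/w_i+b_{j,i}\tag{8}$$
for all $i$, all $N$, and every thread, where the sum runs over the first $N$ stage-$j$ windows of the thread. Note that $\sum_j\Pr(E_j)\le\delta$.

**Step 2: The stage stops at the right resolution.** Let $j_*$ be the least $j\ge0$ with $L\le2^j\nu_j$. Both $d_I$ and $d_{I'}$ are averages of $d$ over $I'$. For windows in $[0,t_K+1]$ we thus have
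$$\|z_I\|\le L2^{1-j-i}\qquad(I\in\mathcal I_{k,j+i}).\tag{9}$$
At stage $j=j_*$, this is at most $2^{1-i}\nu_j$. Also $n\le\gamma2^g$, $j+g<im/2$, and $i\le im$, so $n2^{j+i}\le\gamma2^{3im/2}$. By (6) and (3),
$$\mu_{k,i}\le n2^{j+i}\big(8w_i^24^{-i}/A^2\big)^m\le\gamma\big(8w_i^22^{-i/2}/A^2\big)^m\le\gamma/w_i .$$
Outside $E_{j_*}$, inequality (8) now excludes an alarm in stage $j_*$ up to step $K$. Hence $j_K\le j_*$. The same argument applies to any stage above $j_*$.

Clearly $j_*\le C\log\Lambda$. If $j_*\ge1$, then $j=j_*-1$ satisfies
$$\nu_j^{1+\rho}=2\kappa\sqrt{j+g}\,(2^j\nu_j)^\rho\le C\Lambda^\rho\sqrt{\log\Lambda}.$$
Since $\nu_{j+1}\le C\nu_j$ and $\nu_0\le C$, in all cases $\nu_{j_*}\le C\varepsilon_\Lambda$.

**Step 3: Comparison with the oracle.** Call window $k$ *noisy* if some coordinate of $\hat d^+_I-d_I$ exceeds $\nu_l$ in absolute value for some $l\ge0$ and $I\in\mathcal I_{k,l}$. By (2), this event depends only on the increments of $W^+$ in $H_k$. Its probability is at most $\sum_l2n2^le^{-2(l+g)}\le\gamma$. Define
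$$Z_k=\max_{0\le N\le k/P}\ \sum_{\ell=1}^N\big(\mathbf 1(k-\ell P\text{ is noisy})-2\gamma\big).$$
The summands are independent, and each has exponential moment at most $(1+(e-1)\gamma)e^{-2\gamma}\le1$. Ville's inequality gives $\Pr(Z_k>z)\le e^{-z}$. The event in the theorem is that no $E_j$ occurs and $Z_k\le\log(w_{k+1}/\delta)$ for all $k$.

Put $\Gamma_k=q_k-q_k^*-\sqrt n\,\nu_{j_*}$. Along a thread, $\Gamma$ starts below zero and increases by at most $\eta$ per update. If window $k<K$ is not noisy, then $S_k\le D_k+\sqrt n\,\nu_{j_*}$. If also $\Gamma_k>0$, then $S_k>q_k$ implies $D_k>q_k^*$. Consequently,
$$\Gamma_k>0\ \Longrightarrow\ \Gamma_{k+P}-\Gamma_k\le\eta\big(\mathbf 1(k\text{ is noisy})-2\gamma\big).$$
Summing from the last index of the thread at which $\Gamma\le0$ gives
$$q_k\le q_k^*+\sqrt n\,\nu_{j_*}+\eta(1+Z_k)\qquad(k<K+P).\tag{10}$$
Together with (5) and Step 2, this proves (b).

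**Step 4: Counting misses.** Call a stage-$j$ window *rough* if, for some $i$, a coordinate of some $z_I$ with $I\in\mathcal I_{k,j+i}$ exceeds $A\nu_j/w_i$ in absolute value. By continuity, $d(t)$ equals its level-$j$ cell average plus the sum of the $z_I$ over nested finer cells containing $t$. A window that is neither noisy nor rough therefore satisfies
$$D_k\le S_k+(A+1)\sqrt n\,\nu_j.$$
Every missed window is thus noisy, or rough, or has $S_k>q_k$.

Let $\bar Z=\sum_{k=K}^{K+P-1}Z_k$. At most $2\gamma K+\bar Z$ windows $k<K$ are noisy. Next, telescope (4) in each thread and use (10) and $q_k^*\le B+\eta$. The number of windows $k<K$ with $S_k>q_k$ is at most
$$(\alpha-5\gamma)K+P\big(2+(B+C\varepsilon_\Lambda)/\eta\big)+\bar Z.$$

In each stage, all but at most $P$ windows pass their audit without an alarm. In each thread, those with $k<K$ form an initial segment, of length $N$ say. The alarm rule and (8) give $\sum\mu_{k,i}\le3\gamma N/w_i+2b_{j,i}$ on this segment. By (6), this also bounds the number of its windows that are rough at depth $i$.

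By (9), roughness is possible only for pairs $(j,i)$ with $A\nu_j/w_i<L2^{1-j-i}$. Call these pairs *active*. The number of rough windows $k<K$ is at most
$$3\gamma K+P(j_*+1)+2P\sum_{\text{active}}b_{j,i}.$$

**Step 5: The cost of the audit.** An active pair satisfies $2^{i+(\rho+1)j}\le C\Lambda w_i$, and hence $i,j\le C\log\Lambda$. Using $m\le3(j+g)$, $4^{\rho i}\ge8$, and (3),
$$\frac{4R^2}{a^2}\le4^{\rho i}\Big(\frac12+\frac{48w_i^2}{A^2}\Big)\le4^{\rho i}\min\{w_i^2,\,2^{i/2}\}.$$
Use the first term of the minimum for one of the $m$ factors of $M$, and the second for the others. Since $i(m-1)\le2(j+g)$,
$$V_{j,i}\le Cw_i^4\,2^{(4\rho+1)i+(8\rho+3)j}\le Cw_i^4\,2^{-j}\big(2^{i+(\rho+1)j}\big)^{4r+3}.$$
The last step uses $4\rho+1=4r+3$ and $(4\rho+1)(\rho+1)\ge8\rho+4$ for $\rho\ge3/2$. Thus
$$\sum_{\text{active}}b_{j,i}\le C\Lambda^{4r+3}(\log\Lambda)^{8r+18}\log(2P/\delta).$$
Adding the three counts of Step 4 proves (a).

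**Step 6: Almost sure coverage.** By the Borel–Cantelli lemma, almost surely only finitely many $E_j$ occur and $Z_k=O(\log k)$. If $d$ is globally Lipschitz, Step 2 then shows that there is a final stage $j_\infty$. The strong law for bounded independent variables applies conditionally to each frozen run. In the final stage it gives $\sum(G_{k,i}-\mu_{k,i})=o(N)$ for every thread and depth. Only finitely many depths are active. Steps 3 and 4, with $j_\infty$ in place of $j_*$, now bound the number of misses by $\alpha K+o(K)$. ∎

A different choice of $m$ covers residuals that are not Lipschitz.

**Corollary 1.** *Run Algorithm 1 with $m=j+g+3i$. For every $\beta\in(0,1]$, which need not be known, Theorem 1 holds for residuals with $\|d(t)-d(t')\|\le L|t-t'|^\beta$, with two changes. The quantity $\varepsilon_\Lambda$ becomes $(\Lambda^{2r+1}\log^\beta\Lambda)^{1/(2r+1+2\beta)}$, and $\Lambda^{4r+3}(\log\Lambda)^{8r+18}$ becomes $\exp(C\log^2\Lambda)$. Constants may depend on $\beta$.*

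*Proof.* The right side of (9) becomes $2L2^{-\beta(j+i)}$. Let $j_*$ be the least $j$ with $L2^{-\beta j}\le\nu_j\min_iA2^{\beta i}/(4w_i)$. From that stage on, $\|z_I\|\le a/2$, so
$$\mu_{k,i}\le n2^{j+i-m}\le\gamma4^{-i}\le\gamma/w_i.$$
As in Step 2, $\nu_{j_*}^{\beta+\rho}\le C\Lambda^\rho(\log\Lambda)^{\beta/2}$. Active pairs still have $i,j\le C\log\Lambda$, and $4R^2/a^2\le2^{Ci}$. Hence $V_{j,i}\le\exp(C\log^2\Lambda)$ for these pairs. The rest is unchanged. ∎

The margin also calibrates the unmeasured state.

**Corollary 2.** *Let Assumption 1 hold, with $d$ almost surely bounded and Lipschitz. At time $t_k+1$ one can compute estimates of $p^{(i)}(t_k+1)$, $0\le i<r$, with the following property. With long-run average probability at least $1-\alpha-\gamma$, the $i$-th error is at most $C\max\{1,\bar d_k\}^{(2i+1)/(2r+1)}$ for all $i$.*

*Proof.* Let $t=t_k+1$ and $h=\max\{1,\bar d_k\}^{-1/\rho}$. Choose polynomials $\chi_i$ with $\int_0^1\chi_i(y)(-y)^{i'}/i'!\,\mathrm dy=\mathbf 1(i=i')$ for $i,i'<r$. Integrate $h^{-i-1}\chi_i((t-s)/h)$ against $\mathrm dY^+(s)$ over $[t-h,t]$. Subtract the known contribution of $\hat f$ to the Taylor remainder of $p$ at $t$.

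The result is $p^{(i)}(t)$ plus a bias of norm at most $CD_kh^{r-i}$ and a noise term. Since $h$ is known at $t_k$, the noise is conditionally Gaussian with standard deviation at most $Ch^{-i-1/2}$. With probability at least $1-\gamma$, all noise terms satisfy the claimed bound. The biases satisfy it whenever $D_k\le\bar d_k$. Apply Theorem 1(c). ∎

**Remark 2.** Suppose that a controller keeps the state safe on $H_k$ whenever its margin and its state bounds at $t_k$ are correct. Then it is safe with long-run average probability at least $1-2\alpha-\gamma$. This hypothesis plays the role of recursive feasibility in [4], and we do not remove it.

## IV. Fundamental Limits

A *rule* is any randomized causal map from the raw measurement to margins. A residual is *exogenous* if $\hat f=0$, $x(0)=0$, and $d$ is chosen in advance, independently of the noise and of the rule's randomness. Exogenous residuals that are continuous satisfy Assumption 1.

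### A. Test Residuals

Fix a smooth $\Psi$ with compact support in $(0,1)$ and $\max|\Psi^{(r)}|=1$. Let $c_\Psi=\max|\Psi^{(r+1)}|$. Divide time into *blocks* of length $1/2$, and each block into $N$ *slots* of width $h=1/(2N)$. Give each slot an amplitude $v$. On a slot starting at $t'$, let the first coordinate of $p$ be $vh^r\Psi((t-t')/h)$, and let the other coordinates vanish. The following facts are immediate.

- The supremum of $\|d\|$ on a slot is $|v|$, and $d$ is $2Nc_\Psi\sup|v|$-Lipschitz.
- Each slot has a sufficient statistic with law $\mathcal N(\lambda v,1)$, where $\lambda=h^\rho\|\Psi\|_2$. These statistics are independent given the amplitudes.
- Every window contains a full block and overlaps at most three blocks.
- The first $K$ margins depend on at most $2K/P+1$ blocks.

### B. The Burn-In Time

**Theorem 2.** *For every $B>0$ there are $c$ and $\Lambda_0$, depending also on $B$, such that the following holds for $\Lambda\ge\Lambda_0$ and $K\le cP\Lambda^{4r+3}$. For every rule there is an exogenous $L$-Lipschitz residual with $\|d\|\le B$ and*
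$$\mathbb E_d\,\#\{k<K:D_k>\bar d_k\}\ \ge\ \mathbb E_{d\equiv0}\,\#\{k<K:\bar d_k<B\}-\gamma K .$$

*Proof.* Take $N=\lfloor L/(2Bc_\Psi)\rfloor$. Independently in each block, give one uniformly chosen slot the amplitude $\pm B$, with a fair sign, and give the other slots amplitude $0$. Then $D_k=B$ for all $k$.

For large $\Lambda$, the $\chi^2$-divergence of one block from pure noise is
$$\frac{\cosh(\lambda^2B^2)-1}N\le\frac{\lambda^4B^4}N\le C\Lambda^{-(4r+3)}.$$
Relative entropy is at most $\chi^2$ and adds over blocks. By Pinsker's inequality, the two laws of the first $K$ margins are within $\gamma$ in total variation for small $c$ and large $\Lambda_0$. The claim therefore holds on average over $d$, and hence for some $d$. ∎

A rule that satisfies Theorem 1(b) with small $\delta$ keeps most margins below a constant $B$ when $d\equiv0$. By Theorem 2, it misses most of the first $cP\Lambda^{4r+3}$ windows of some $L$-Lipschitz residual bounded by $B$. For fixed $B$ and $\eta$, the exponent $4r+3$ in Theorem 1(a) is thus optimal.

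### C. The Excess Margin

The next bound applies even to rules that know $L$ and $K$.

**Theorem 3.** *For every $\zeta\in(0,1/2)$ there are $c$ and $\Lambda_0$, depending also on $\zeta$, with the following property. Let $\Lambda\ge\Lambda_0$, and let $\mathcal D$ be the class of exogenous $L$-Lipschitz residuals bounded by $\varepsilon_\Lambda$. There are a level $Q>0$ and a random residual in $\mathcal D$, i.i.d. over blocks, such that:*

*(a) $\Pr(D_k>Q)\le\gamma$ for all $k$.*

*(b) If $K\le P\exp(N_\Lambda^{1/2-\zeta})$ and a rule has at most $\alpha K$ expected misses among the first $K$ windows for every residual in $\mathcal D$, then on this random residual*
$$\mathbb E\,\#\{k<K:\bar d_k\ge Q+c\,\varepsilon_\Lambda\}\ge(1-\alpha-\gamma)K.$$

The proof uses the following standard fact twice. We write $T_m$ for the Chebyshev polynomial of degree $m\ge1$.

**Lemma 1.** *Let $J$ be a compact interval and $z\notin J$. Let $y>1$ be the modulus of the image of $z$ under the affine map of $J$ onto $[-1,1]$. There are probability measures on $J$ and on $J\cup\{z\}$ whose first $m$ moments agree, such that the second gives $z$ mass at least $1/T_m(y)$.*

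*Proof.* Let $x_0,\dots,x_m\in J$ correspond to the extreme points of $T_m$. Lagrange interpolation gives $F(z)=\sum_\ell\lambda_\ell F(x_\ell)$ for all polynomials $F$ of degree at most $m$. The $\lambda_\ell$ alternate in sign, so $\sum|\lambda_\ell|=T_m(y)$. Move the terms with $\lambda_\ell<0$ to the left side and divide by the common total mass, which is at most $T_m(y)$. ∎

*Proof of Theorem 3.* Take $N=\lceil A_1N_\Lambda\rceil$ and $Q=L/(4Nc_\Psi)$, where $A_1$ is a large constant depending on $\zeta$. Amplitudes of modulus at most $2Q$ give residuals in $\mathcal D$, and $Q\ge c\,\varepsilon_\Lambda$.

**Step 1: Hiding a large amplitude in one slot.** Apply Lemma 1 with $J=[-Q,Q]$, $z=2Q$, and $m_1=\lfloor\zeta\log_4N\rfloor$. This gives laws $\pi_0$ on $J$ and $\pi_1$ on $J\cup\{2Q\}$ with $\pi_1(\{2Q\})\ge4^{-m_1}\ge N^{-\zeta}$. Let $f_0,f_1$ be the resulting densities of the slot statistic. Put $y=\lambda Q$, so that
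$$y^2\le C\Lambda^2N^{-(2r+3)}\le CA_1^{-(2r+3)}\log\Lambda ,$$
with $C$ independent of $A_1$.

Translate both laws so that $\lambda v$ has mean zero under $\pi_0$. The translated means lie in $[-3y,3y]$, and their variance under $\pi_0$ is at most $y^2$. Jensen's inequality gives $f_0\ge e^{-y^2/2}\phi$, where $\phi$ is the standard normal density. Expand $(f_1-f_0)/\phi$ in Hermite polynomials. The terms of order at most $m_1$ vanish, so with $\theta=4^{3/\zeta}$,
$$\chi^2(f_1\|f_0)\le4e^{y^2/2}\sum_{\ell>m_1}\frac{(9y^2)^\ell}{\ell!}\le4\theta^{-(m_1+1)}e^{(9\theta+1)y^2}\le4N^{-3}e^{(9\theta+1)y^2}.$$
Since $\log N\ge(\log\Lambda)/(2r+3)$, we can choose $A_1$ so that $(9\theta+1)y^2\le\log N$. Then $\chi^2(f_1\|f_0)\le1/N$ for $N\ge4$.

**Step 2: Hiding whether a block has any such slot.** Put $\tau_0=N^{\zeta-1}\log(3/\gamma)$ and $m_2=\lfloor\sqrt{\gamma/(24\tau_0)}\rfloor$. For large $\Lambda$, we have $\tau_0\le1/2$ and
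$$T_{m_2}\Big(\frac{1+\tau_0}{1-\tau_0}\Big)=\cosh\big(2m_2\operatorname{artanh}\sqrt{\tau_0}\big)\le e^{8m_2^2\tau_0}\le e^{\gamma/3}.$$
Apply Lemma 1 with $J=[\tau_0,1]$ and $z=0$. It gives laws $\Pi_1$ on $[\tau_0,1]$ and $\Pi_0$ on $[0,1]$ with $m_2$ matching moments and $\Pi_0(\{0\})\ge1-\gamma/3$.

Under hypothesis $\iota\in\{0,1\}$, each block independently draws $\tau\sim\Pi_\iota$. It then draws its amplitudes independently from $(1-\tau)\pi_0+\tau\pi_1$. Hypothesis $0$ is the residual in the theorem. Since a window overlaps at most three blocks, (a) holds. Under hypothesis $1$,
$$\Pr(D_k<2Q)\le(1-\tau_0N^{-\zeta})^N\le\gamma/3.\tag{11}$$

**Step 3: The hypotheses are indistinguishable.** Relative to $f_0^{\otimes N}$, a block has density $\int\prod_{\ell=1}^N(1+\tau U_\ell)\,\Pi_\iota(\mathrm d\tau)$, where $U_\ell$ is $f_1/f_0-1$ evaluated at slot $\ell$. Under $f_0^{\otimes N}$, the $U_\ell$ are independent and centered, with variance at most $1/N$. By orthogonality and moment matching, the squared $L^2$ distance between the two densities is at most
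$$\sum_{\ell>m_2}\binom N\ell N^{-\ell}\le2^{1-m_2}.$$
The two laws of the first $K$ margins are therefore within $(2K/P+1)2^{-m_2/2}$ in total variation. Since $m_2\ge cN_\Lambda^{(1-\zeta)/2}$, this is at most $\gamma/3$ for large $\Lambda$.

By (11) and the coverage hypothesis, the expected number of margins below $2Q$ is at most $(\alpha+\gamma/3)K$ under hypothesis $1$. It is thus at most $(\alpha+\gamma)K$ under hypothesis $0$. As $2Q\ge Q+c\,\varepsilon_\Lambda$, (b) follows. ∎

**Remark 3.** On this residual, the oracle (1) is rarely above $Q+\eta$ when $\gamma\ll\alpha$. Consider a maximal run of $\ell$ indices in a thread with $q^*>Q+\eta$. The $\ell$ updates leading to them all start above $Q$ and have positive sum, so more than $(\alpha-7\gamma)\ell$ of their labels exceed $Q$. The expected fraction of such indices is therefore at most $\gamma/(\alpha-7\gamma)$. Hence, for $\eta\ll\varepsilon_\Lambda$ and $K$ in the range of Theorem 3, the order of the term $\varepsilon_\Lambda$ in Theorem 1(b) cannot be improved.

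### D. The Second Time Scale

We now show that the exponent $1/2$ in Theorem 3 is sharp. Here $L$, $B$, and $K$ are known, as that theorem allows.

**Theorem 4.** *Let Assumption 1 hold, with $d$ $L$-Lipschitz and $\|d\|\le B$. Let $\gamma<\alpha/9$, $\omega\in(0,1]$, $\varepsilon'=\omega\varepsilon_\Lambda/3$, and $E=\lceil(1+B/\varepsilon')/\gamma\rceil$. Divide $K=EUP$ steps into $E$ consecutive batches of equal size, where the integer $U$ satisfies*
$$U\ge\exp\big(C\sqrt{N_\Lambda}\log\Lambda\big)\log(2EP/\delta)$$
*and $C$ depends also on $\omega$. Let $\bar Q$ be the least level exceeded by at most a fraction $\alpha-9\gamma$ of the labels in each batch. There is a rule that, with probability at least $1-\delta$, misses at most $\alpha K$ windows and satisfies $\bar d_k\le\bar Q+\omega\varepsilon_\Lambda$ for all $k<K$.*

*Proof.* Divide each window into $N=\lceil\Lambda/\varepsilon'\rceil\le CN_\Lambda$ equal cells. Then
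$$\max_I\|d_I\|\le D_k\le\max_I\|d_I\|+\varepsilon'.$$
The noise in $\hat d_I^-$ has variance $s^2=\kappa^2N^{2r+1}\le C\varepsilon_\Lambda^2/\log\Lambda$ per coordinate. Fix a threshold $q\ge0$.

**Step 1: One cell.** Dilate a product of Fejér kernels so that it has mass at least $3/4$ in the open ball of radius $\varepsilon'/2$. Let $\chi_0$ be its convolution with $\mathbf 1(\|v\|>q+\varepsilon'/2)$. With $\ell=\lceil8\log(N/\gamma)\rceil$, put
$$\chi(v)=\Pr\big(\mathrm{Bin}(\ell,\chi_0(v))\ge\ell/2\big)\in[0,1].$$
Hoeffding's inequality gives $\chi\le\gamma/N$ for $\|v\|\le q$ and $\chi\ge1-\gamma/N$ for $\|v\|\ge q+\varepsilon'$.

As a polynomial of degree at most $\ell$ in $\chi_0$, the function $\chi$ has spectrum in $[-\Omega,\Omega]^n$, with $\Omega\le C\ell/\varepsilon'$. Bernstein's inequality states that a bounded function $F$ with such a spectrum has partial derivatives bounded by $\Omega\|F\|_\infty$. On these functions the Laplacian $\nabla^2$ therefore has norm at most $n\Omega^2$. By Taylor expansion, Gaussian smoothing with variance $s^2$ acts on them as $\exp(s^2\nabla^2/2)$. Hence $\hat\chi=\exp(-s^2\nabla^2/2)\chi$ satisfies
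$$\mathbb E\,\hat\chi\big(\mathcal N(v,s^2I_n)\big)=\chi(v),\qquad\|\hat\chi\|_\infty\le e^{ns^2\Omega^2/2}\le\Lambda^C.$$

**Step 2: One window.** Let $m=\lceil\sqrt{N/\gamma}\rceil$, and write $|y|=\sum_Iy_I$. Let $O$ be the multilinear polynomial that agrees on $\{0,1\}^N$ with
$$1-\frac{T_m\big(1+(1-|y|)/N\big)}{T_m(1+1/N)}.$$
It has degree at most $m$. Since $T_m(1+1/N)\ge1+m^2/N\ge1/\gamma$, it is within $\gamma$ of $1-\prod_I(1-y_I)$ on $\{0,1\}^N$. By multilinearity, the same holds on $[0,1]^N$. Thus $\mu_k=O((\chi(d_I))_I)$ satisfies
$$\mathbf 1(D_k>q+2\varepsilon')-2\gamma\le\mu_k\le\mathbf 1(D_k>q)+2\gamma.\tag{12}$$

For a fixed residual, the noises of different cells are independent, so $G_k=O((\hat\chi(\hat d_I^-))_I)$ has mean $\mu_k$. The polynomial $O$ has at most $(N+1)^m$ terms. By Möbius inversion, its coefficients have modulus at most $2^{m+1}$. Hence $|G_k|\le\exp(C\sqrt{N_\Lambda}\log\Lambda)$.

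**Step 3: The rule.** Start with $q=0$ and issue $\bar d_k=q+2\varepsilon'$ throughout each batch. At the end of a batch, average $G_k$ over its first $(U-1)P$ windows, which are then complete. If this average exceeds $\alpha-5\gamma$, raise $q$ by $\varepsilon'$.

Given $\Xi$, $W^+$, and the private noise before a batch, the residual on these windows is fixed. Apply Hoeffding's inequality to each thread and batch. With probability at least $1-\delta$, every batch average of $G_k$ is within $\gamma$ of the corresponding average of $\mu_k$.

On this event, (12) and $1/U\le\gamma$ show that a batch without a raise misses at most a fraction $\alpha-\gamma$ of its windows. In a batch with a raise, more than a fraction $\alpha-9\gamma$ of the labels exceed $q$, so $q<\bar Q\le B$. There are thus at most $1+B/\varepsilon'\le\gamma E$ raises, and always $q\le\bar Q+\varepsilon'$. Both claims follow. ∎

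Apply Theorem 4 to the residual of Theorem 3, with $\gamma<\alpha/10$ and fixed $P,\delta,\omega$. Then $B=\varepsilon_\Lambda$ and $E$ is a constant. Since the blocks are independent, Chebyshev's inequality gives $\bar Q\le Q$ with probability tending to one as $\Lambda\to\infty$. So $\exp(N_\Lambda^{1/2+o(1)})$ horizons suffice to reduce the excess to any fixed fraction of $\varepsilon_\Lambda$, while $\exp(N_\Lambda^{1/2-\zeta})$ horizons do not.

### E. The Role of the Private Channel

If the plant is driven by the raw measurement, even an infinite record may not determine the size of the residual.

**Proposition 1.** *Let $r=n=1$ and $\hat f=0$. There are linear Gaussian loops fed by $Y$, indexed by $V>2$, such that $d$ is continuously differentiable, $\operatorname{Var}d(t)\ge V$ for all $t$, and the law of $Y$ does not depend on $V$.*

*Proof.* Choose $V'$ so large that
$$\Sigma=\begin{pmatrix}2&2&4-V\\2&V&2\\4-V&2&V'\end{pmatrix}\succ0.$$
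Let $e_1,e_2,e_3$ be the standard basis, and let $\mathcal A$ have first two rows $e_2^\top,e_3^\top$. Consider
$$\mathcal A\Sigma+\Sigma\mathcal A^\top+e_3e_3^\top=\Sigma e_1e_1^\top\Sigma.$$
The entries $(1,1)$, $(1,2)$, and $(2,2)$ all read $4=4$. The remaining three equations determine the last row of $\mathcal A$, because $\Sigma$ is invertible.

Take a signal with drift matrix $\mathcal A$, unit process noise along $e_3$, and prior $\mathcal N(0,\Sigma)$, whose first coordinate is observed in the noise $W$. Let $\tilde\xi$ and $\tilde Y$ be the error and the innovation of its Kalman–Bucy filter. The filter gain is $\Sigma e_1$. The process $\mathrm d\tilde Y=\tilde\xi_1\,\mathrm dt+\mathrm dW$ is a standard Brownian motion, and $\tilde\xi(t)\sim\mathcal N(0,\Sigma)$ is independent of $\tilde Y|_{[0,t]}$.

Fix a stable matrix $\mathcal A_0$ with the same first two rows as $\mathcal A$. Let
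$$\mathrm d\hat\xi=\mathcal A_0\hat\xi\,\mathrm dt+(2,2,0)^\top\mathrm d\tilde Y,\qquad\hat\xi(0)=0.$$
The noise terms cancel in the first two coordinates of $\hat\xi+\tilde\xi$, so this sum has the form $(p,d,\dot d)$, with $\operatorname{Var}d(t)\ge V$. The measurement satisfies $\mathrm dY=\hat\xi_1\,\mathrm dt+\mathrm d\tilde Y$. This identity expresses the driving signal $\tilde Y$ causally through $Y$, and shows that the law of $Y$ does not involve $V$. ∎

## V. Conclusion

For systems of order $r$ observed in white noise through a dithered loop, multi-step conformal margins need neither the exact state nor a known Lipschitz constant. Not knowing the constant costs a burn-in of $\Lambda^{4r+3}$ horizons, up to logarithmic factors. Sensor noise costs an excess margin of order $\varepsilon_\Lambda$, which in the worst case persists for $\exp(N_\Lambda^{1/2\pm o(1)})$ horizons.

The constants have not been optimized, and Algorithm 1 has not been tested numerically. Open directions include non-Gaussian sensors, for which the exact split used here is unavailable, and a single anytime rule that attains both time scales without knowing $L$.
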